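\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\comp}{C}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Inverting a Non-Zero Multiplicative Compound by Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dey, Ofir and Grussler on recovering a real
matrix $A$ from its $k$th multiplicative compound $M$. If $\rank(A)>k$, Cramer's rule
and one cofactor computation give a closed formula for $A$, up to sign when $k$ is even.
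The formula proves uniqueness, and in exact arithmetic it can be evaluated within a
smaller time bound than theirs. If $\rank(A)=k$, Cramer's rule gives a matrix with
compound $M$ within their time bound, once a non-zero entry of $M$ has been located. We
show that the cost of locating such an entry, which their statement omits, cannot be
avoided when $M$ is given as a plain array.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The $k$th multiplicative compound $\comp_k(A)$ of $A\in\bR^{n\times m}$ collects the
minors of order $k$ of $A$. It describes how $A$ acts on $k$-dimensional volumes, which
explains its role in differential equations~\cite{Muldowney} and in systems and
control~\cite{Tutorial}. For instance, if $k$ vectors evolve according to
$x(t+1)=Ax(t)$, then their exterior product evolves according to
\[
    z(t+1)=\comp_k(A)z(t).
\]
A design carried out on the second system has to be translated back to the first. This
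raises two questions: (i) To what extent does $\comp_k(A)$ determine $A$? (ii) How fast
can a matrix with this compound be computed?

The first question goes back to Williamson~\cite{Williamson}: a matrix of rank greater
than $k$ is determined up to a $k$th root of unity. Bruns and
Conca~\cite[Proposition~4.1]{BrunsConca} derive this from the structure of the algebra
generated by the minors. Shachar~\cite[Lemma~2.1 and Corollary~5.2]{Shachar} proves it
for real square matrices by reducing to the invertible case and studying invariant
subspaces. These are uniqueness arguments. The main theorem of Dey, Ofir and
Grussler~\cite[Theorem~1]{DOG} answers both questions, and theirs is the only proof of
the algorithmic part known to us. It separates the singular values of the compound by a
generic transformation and computes a singular value decomposition (SVD). It then
converts the singular vectors to subspaces, intersects these repeatedly, reorders the
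singular values, searches through $2^{\rank(A)}$ sign patterns, and solves a linear
system for the logarithms of the singular values.

In this paper, we replace all of these steps by one identity. Fix a non-zero entry of
the compound, that is, an invertible $k\times k$ submatrix $P$ of $A$. The minors that
differ from $\det(P)$ in at most one row and one column reveal the product of each entry
of $P^{-1}$ with each entry of the Schur complement of $P$. If $\rank(A)>k$, the Schur
complement is non-zero, so both factors are known up to one scalar, and $\det(P)$ fixes
the $k$th power of that scalar. This gives uniqueness and the algorithm together. If
$\rank(A)=k$, the Schur complement vanishes and $P$ may be replaced by any matrix with
the same determinant. In that case the time bound of~\cite{DOG} needs a qualification:
it cannot, in general, include the search for a non-zero entry
(see Remark~\ref{rem:compare}).

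The identity itself is classical. It is a form of the Desnanot--Jacobi identity, the
$2\times2$ case of Sylvester's identity (see~\cite{BrualdiSchneider}). Bruns and Conca
use the same quadratic expression in the minors to single out the compounds of rank
one~\cite[Lemma~2.3 and proof of Corollary~3.12]{BrunsConca}. Our contribution is to
use it as an inversion formula. We prove it below, and our proofs use no result of the
papers just cited.

\section{Preliminaries}
\label{sec:prelims}

We first fix the notation and list the textbook facts on which the proof rests.

\subsection{Notations}

Throughout, $1\le k\le\min\{n,m\}$ and $[n]:=\{1,\dots,n\}$. For tuples $K\in[n]^k$ and
$L\in[m]^k$, the matrix $A_{K,L}$ consists of the rows $K$ and the columns $L$ of $A$ in
the listed order, with repetitions allowed. A colon stands for all rows or all columns.
The tuple $K[i\to a]$ is $K$ with its $i$th entry replaced by $a$.

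Let $\cI_{n,k}$ be the lexicographically ordered set of increasing tuples in $[n]^k$.
The compound $M=\comp_k(A)$ has the $N:=\binom nk\binom mk$ entries
\[
    M(K,L):=\det(A_{K,L}),\qquad K\in\cI_{n,k},\ L\in\cI_{m,k}.
\]
We use the same notation for arbitrary tuples. The value $M(K,L)$ can still be read from
$M$: it is zero if $K$ or $L$ has a repetition, and otherwise it is the entry at the
sorted tuples times the signs of the two sorting permutations. The position of
$(c_1,\dots,c_k)$ in $\cI_{n,k}$ is
\begin{equation}\label{eq:position}
    \binom nk-\sum_{\ell=1}^k\binom{n-c_\ell}{k-\ell+1},
\end{equation}
because the $\ell$th summand counts the later tuples that first differ from it in place
$\ell$.

Algorithms are given $n,m,k$ and work in exact real arithmetic. An arithmetic operation,
a comparison, an array access and a real $k$th root each count as one step.

\subsection{Determinants and Minors}

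We use three facts (see, e.g., \cite[Chapter~0]{HornJohnson}). Here
$P,Q\in\bR^{k\times k}$, and $P$ is invertible.
\begin{enumerate}
    \item[(D1)] \emph{Cramer's rule.} Replacing column $j$ of $P$ by a vector $v$ gives
    a matrix with determinant $\det(P)(P^{-1}v)_j$. The transposed statement holds for
    rows.
    \item[(D2)] \emph{Products.} For $X\in\bR^{n\times k}$ and $Y\in\bR^{k\times m}$,
    we have $\det\big((XQY)_{K,L}\big)=\det(X_{K,:})\det(Q)\det(Y_{:,L})$.
    \item[(D3)] \emph{Cofactors.} Adding $\delta$ to entry $(i,j)$ of a square matrix
    adds $\delta$ times the $(i,j)$ cofactor to its determinant. The $(i,j)$ cofactor of
    $P$ is $\det(P)(P^{-1})_{ji}$.
\end{enumerate}

\section{Main Results}
\label{sec:main}

Following~\cite{DOG}, we call $B\in\bR^{n\times m}$ an \emph{inverse-compound} of $M$ if
$\comp_k(B)=M$.

\begin{thm}\label{thm:main}
Let $A\in\bR^{n\times m}$ have rank $r$, and let $M=\comp_k(A)$, $p=\max\{n,m\}$ and
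$N=\binom nk\binom mk$.
\begin{enumerate}
    \item If $k<r$, the inverse-compounds of $M$ are exactly the matrices $cA$ with
    $c\in\{-1,1\}$ and $c^k=1$. A deterministic algorithm with input $M$ returns all of
    them in time $\cO(N+nmk)$, and hence in time $\cO\big(\binom pk^2k\big)$.
    \item For $k=r$, there is a deterministic algorithm that, given $M$ and the position
    of one non-zero entry of $M$, returns an inverse-compound in time
    $\cO\big(\binom pk p^2\big)$. If no such position is supplied, finding one takes
    additional time $\cO(N)$.
\end{enumerate}
\end{thm}

The next proposition is not used in the proof of Theorem~\ref{thm:main}. It shows that
the additional time in item~2 is necessary.

\begin{prop}\label{prop:lower}
Suppose that a deterministic algorithm accesses $M$ entry by entry and returns an
inverse-compound whenever $M$ is the $k$th compound of an $n\times m$ matrix of rank $k$.
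Then it reads all $N$ entries of some such $M$.
\end{prop}
\begin{proof}
For $K\in\cI_{n,k}$, $L\in\cI_{m,k}$ and $\lambda\neq0$, let $A$ be zero outside the
block $A_{K,L}=\diag(\lambda,1,\dots,1)$. Then $A$ has rank $k$, and the only non-zero
entry of its compound is $M(K,L)=\lambda$. Answer $0$ for the first $N-1$ distinct entries
that the algorithm requests. If it stops with an entry $(K,L)$ unread, then it returns the
same matrix for $\lambda=1$ and for $\lambda=2$, and one of these outputs is wrong.
\end{proof}

\begin{rem}\label{rem:compare}
For $k<r$, both time bounds in~\cite[Theorem~1]{DOG} contain the summand
$\binom pk^3pk$, so item~1 implies both.

For $k=r$, the bound $\cO\big(\binom pkp^2\big)$ is stated there with no additional term.
If $M$ is a plain array and every step is counted, that statement is false: for $n=m=p$
and $k=3$ it allows $\cO(p^5)$ steps, whereas Proposition~\ref{prop:lower} requires
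$\binom p3^2\sim p^6/36$. The algorithm in~\cite[Section~4]{DOG} first computes an SVD
$M=\sigma uv^\top$, and the stated bound is the cost of the subsequent decomposition of
$u$ and $v$. Given $u$ and $v$, a non-zero entry of $M$ is found in
$\cO\big(\binom pk\big)$ steps, so item~2 gives the same bound from the same starting
point. Moreover, in any range of $n,m,k$ in which some deterministic algorithm meets the
bound from the array alone, Proposition~\ref{prop:lower} forces
$N=\cO\big(\binom pkp^2\big)$, and then item~2 meets it as well.
\end{rem}

Our algorithm is based on a splitting $A=XPY+S$, in which $P$ is an invertible
$k\times k$ submatrix of $A$ and $S$ is its Schur complement, padded with zeros. It has
three steps:
\begin{enumerate}
    \item \textbf{Outer factors:} read $X$ and $Y$ from one column and one row of $M$.
    \item \textbf{Pivot block and Schur complement:} read $P^{-1}$ and $S$, up to one
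    unknown scalar, from $2\times2$ minors of $M$.
    \item \textbf{Scaling:} find the $k$th power of that scalar from $\det(P)$.
\end{enumerate}
For $k=r$, only the first step is needed. The next two subsections treat the first two
steps, and Section~\ref{sec:proof} completes the proof. We illustrate the steps on the
running example of~\cite{DOG}.

\begin{ex}\label{ex:running}
Let $n=m=4$, $k=2$ and, as in~\cite[Example~3]{DOG},
\[
M=\begin{pmatrix*}[r]
-6&12&24&-16&-16&-32\\
13&45&19&11&11&22\\
-8&-33&-17&-5&-5&-10\\
21&29&-13&-15&-15&-30\\
-18&-13&23&1&1&2\\
11&31&9&4&4&8
\end{pmatrix*}.
\]
Rows and columns are indexed by $(1,2),(1,3),(1,4),(2,3),(2,4),(3,4)$.
\end{ex}

\subsection{Recovering the Outer Factors}

Let $M=\comp_k(A)\neq0$, which is the case exactly when $\rank(A)\ge k$. Fix
$I\in\cI_{n,k}$ and $J\in\cI_{m,k}$ with $d:=M(I,J)\neq0$. We call this entry the
\emph{pivot}. Define $X\in\bR^{n\times k}$ and $Y\in\bR^{k\times m}$ by
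\begin{equation}\label{eq:XY}
    X_{ai}:=\frac{M(I[i\to a],J)}{d},\qquad
    Y_{jb}:=\frac{M(I,J[j\to b])}{d}.
\end{equation}
These two matrices are computed from $M$. The unknowns are
\[
    P:=A_{I,J}\qquad\text{and}\qquad S:=A-XPY,
\]
and we know that $\det(P)=d$. The following lemma is the familiar block form of Gaussian
elimination.

\begin{lem}\label{lem:split}
The submatrices $X_{I,:}$ and $Y_{:,J}$ are identity matrices, and $S$ vanishes in the
rows $I$ and in the columns $J$. Moreover, $S=0$ if and only if $\rank(A)=k$.
\end{lem}
\begin{proof}
By (D1), $X=A_{:,J}P^{-1}$ and $Y=P^{-1}A_{I,:}$. Hence $X_{I,:}$ and $Y_{:,J}$ are
identity matrices, $(XPY)_{I,:}=PY=A_{I,:}$, and $(XPY)_{:,J}=XP=A_{:,J}$. If $S=0$, then
$A=XPY$ has rank at most $k$, and hence exactly $k$. If $\rank(A)=k$, the $k$ independent
columns $A_{:,J}$ span all columns, so $A=A_{:,J}Z$ for some $Z$. The rows $I$ of this
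equation give $Z=Y$, so $A=XPY$.
\end{proof}

In Example~\ref{ex:running}, the choice $I=(2,4)$, $J=(2,3)$ gives $d=1$ and
\[
X=\begin{pmatrix*}[r]-5&1&4&0\\16&0&-15&1\end{pmatrix*}^{\!\top},\qquad
Y=\begin{pmatrix*}[r]-13&1&0&-2\\18&0&1&1\end{pmatrix*}.
\]

\subsection{Recovering the Pivot Block and the Schur Complement}

We now exchange a row and a column at the same time. For $i,j\in[k]$, $a\in[n]$ and
$b\in[m]$, let
\begin{equation}\label{eq:t}
    t_{ij}(a,b):=\frac{M(I[i\to a],J[j\to b])}{d}-X_{ai}Y_{jb}.
\end{equation}
These numbers are also computed from $M$. They turn out to be the entries of the
Kronecker product of $P^{-1}$ and $S$.

\begin{lem}\label{lem:key}
For all $i,j,a,b$, we have $t_{ij}(a,b)=(P^{-1})_{ji}\,S_{ab}$.
\end{lem}
\begin{proof}
Let $K=I[i\to a]$ and $L=J[j\to b]$. By Lemma~\ref{lem:split}, $X_{K,:}$ agrees with the
identity outside row $i$, so $\det(X_{K,:})=X_{ai}$. Likewise, $\det(Y_{:,L})=Y_{jb}$.
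Since $S$ vanishes in the rows $I$ and the columns $J$, the matrix $A_{K,L}$ arises from
$(XPY)_{K,L}$ by adding $S_{ab}$ to entry $(i,j)$. Both matrices agree with $P$ outside
row $i$ and column $j$, so their $(i,j)$ cofactor is that of $P$. By (D2) and (D3),
\[
    M(K,L)=X_{ai}\,d\,Y_{jb}+d\,(P^{-1})_{ji}\,S_{ab}.\qedhere
\]
\end{proof}

Thus, fixing $(a,b)$ gives a multiple of $P^{-1}$, and fixing $(i,j)$ gives a multiple of
$S$. Given a non-zero value $\tau:=t_{i_0j_0}(a_0,b_0)$, we accordingly define
$H\in\bR^{k\times k}$ and $F\in\bR^{n\times m}$ by
\begin{equation}\label{eq:HF}
    H_{ji}:=t_{ij}(a_0,b_0),\qquad F_{ab}:=t_{i_0j_0}(a,b)/\tau.
\end{equation}
Algorithm~\ref{alg:inverse} assembles the output from these matrices.

\begin{algorithm}[h]
\caption{Inverse-compound of $M=\comp_k(A)\neq0$}
\label{alg:inverse}
\begin{algorithmic}[1]
    \State Find a pivot $d=M(I,J)\neq0$, unless one is supplied.
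    \State Form $X$ and $Y$ by \eqref{eq:XY}.
    \State Unless $k=r$ is known, search for $\tau=t_{i_0j_0}(a_0,b_0)\neq0$ with
    $a_0\notin I$ and $b_0\notin J$.
    \State If $k=r$ is known or there is no such $\tau$, \textbf{return}
    $X\diag(d,1,\dots,1)Y$.
    \State Form $H$ and $F$ by \eqref{eq:HF}.
    \State \textbf{return} $s\,(XH^{-1}Y+F)$ for each real $s$ with $s^k=d\det(H)$.
\end{algorithmic}
\end{algorithm}

In Example~\ref{ex:running}, we may take $\tau=t_{11}(1,1)=-33-(-5)(-13)=-98$. The only
non-zero entries of $F$ are then $F_{11}=1$ and $F_{31}=-83/98$, and
\[
H=98\begin{pmatrix*}[r]-1&2\\1&-3\end{pmatrix*},\qquad s=\pm98,\qquad
s\,(XH^{-1}Y+F)=\pm\begin{pmatrix*}[r]
3&-1&-6&-4\\3&-3&-2&4\\4&3&7&1\\-5&-1&-1&1
\end{pmatrix*}.
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

In both cases $r\ge k$, so a pivot exists.

\paragraph{The case $k<r$.}
By Lemma~\ref{lem:split}, $S$ has a non-zero entry, necessarily outside the rows $I$ and
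the columns $J$. Since $P^{-1}\neq0$, Lemma~\ref{lem:key} shows that line~3 finds some
$\tau=t_{i_0j_0}(a_0,b_0)\neq0$. Put $s:=S_{a_0b_0}$. By Lemma~\ref{lem:key}, we have
$s\neq0$, $H=sP^{-1}$ and $F=S/s$. Hence $A=XPY+S$ and $\det(P)=d$ become
\begin{equation}\label{eq:formula}
    \boxed{\;A=s\,(XH^{-1}Y+F),\qquad s^k=d\det(H).\;}
\end{equation}
Here $d,\tau,X,Y,H,F$ depend only on $M$ and the chosen indices, and the derivation
of~\eqref{eq:formula} used only $d\neq0$ and $\tau\neq0$. So every inverse-compound $B$ of
$M$ satisfies~\eqref{eq:formula} with some real $s'$ in place of $s$. Then $B=cA$, where
$c=s'/s$ is real and $c^k=1$. Conversely, $\comp_k(cA)=c^kM=M$ for every such $c$. These
are exactly the matrices returned in line~6.

\paragraph{The case $k=r$.}
By Lemma~\ref{lem:split}, $S=0$ and $A=XPY$. By Lemma~\ref{lem:key} there is no non-zero
$\tau$, so the algorithm stops in line~4. By (D2), $\comp_k(XQY)$ depends on $Q$ only
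through $\det(Q)$. Hence the output $X\diag(d,1,\dots,1)Y$ has compound $M$.

\paragraph{Time complexity.}
Tabulate the binomial coefficients in~\eqref{eq:position} by Pascal's rule, in $\cO(pk)$
steps. Each of the $(n+m)k$ tuples $I[i\to a]$ and $J[j\to b]$ is sorted by one insertion,
so a repetition, or else its sign and position, is found in $\cO(k)$ steps. As
$k\le\min\{n,m\}$, storing these data costs $\cO(nmk)$. Afterwards, each value
in~\eqref{eq:XY} and~\eqref{eq:t} costs $\cO(1)$.

The search in line~1 costs $\cO(N)$. So does the search in line~3, because distinct
quadruples $(i,j,a,b)$ with $a\notin I$ and $b\notin J$ refer to distinct entries
$M(I[i\to a],J[j\to b])$ of $M$. What remains is to fill in $X,Y,H,F$, to compute $H^{-1}$
and $\det(H)$ by Gaussian elimination, to take one root, and to multiply. This costs
$\cO(nmk)$. The total is $\cO(N+nmk)$, and it is $\cO(nmk)$ in the setting of item~2 with
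a supplied pivot, where both searches are skipped.

Finally, $N\le\binom pk^2$. If $k<p$, then $p\le\binom pk$, so $nmk\le p^2k$ is at most
$\binom pk^2k$ and at most $\binom pkp^2$. This gives the stated bounds. If $k=p$, then
$n=m=k=r$ and $M=(d)$, and the output $\diag(d,1,\dots,1)$ is written down directly in
$\cO(p^2)$ steps. \qed

\begin{rem}\label{rem:fibre}
For $k=r$, the same argument describes all inverse-compounds. All the
numbers~\eqref{eq:t} vanish, so Lemma~\ref{lem:key}, applied to any inverse-compound $B$,
gives $B=XB_{I,J}Y$. With (D2), the set of inverse-compounds is therefore
$\{XQY:\det(Q)=d\}$. Now let $A=UV^\top$ with $U\in\bR^{n\times k}$ and
$V\in\bR^{m\times k}$. Then $P=U_{I,:}(V_{J,:})^\top$, and so $XQY=UTV^\top$ with
$T=(U_{I,:})^{-1}Q(V_{J,:})^{-\top}$ and $\det(T)=\det(Q)/d$. The set thus equals
$\{UTV^\top:\det(T)=1\}$, which is the form given in~\cite[Proposition~1]{DOG}.
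\end{rem}

\section{Conclusion}
\label{sec:conclusion}

A real matrix of rank greater than $k$ is recovered from its $k$th compound, up to sign
for even $k$, by the closed formula~\eqref{eq:formula}. Its evaluation takes two searches
in $M$, one $k\times k$ inversion, one $k$th root and two matrix products. For rank $k$,
one non-zero entry of $M$, together with its row and its column, gives all
inverse-compounds.

Our analysis concerns exact arithmetic. We have not studied how rounding errors or noise
in $M$ affect~\eqref{eq:formula}, or how $d$ and $\tau$ should be chosen to limit their
effect.

\end{document}
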